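# Doeblin constants and separation distance of uniformly ergodic Markov chain samples

Claude

*Autonomous unpublished manuscript*

**Keywords:** Uniformly ergodic; Markov chain; Doeblin minorization; Separation distance; Learning theory

**Abstract.** Bounds for learning from a uniformly ergodic Markov chain are stated either through a total variation estimate $\gamma\rho^n$ or through a Doeblin minorization $P^n\ge\tau\psi$. In this paper we ask how good a minorization the estimate guarantees, with no restriction on the size of the state space. We first prove a product rule for Doeblin constants. It gives $1-\tau=O(\rho^n)$ if $\gamma<1$, and $1-\tau=O(n^{1+\log_2\gamma}\rho^n)$ if $\gamma\ge1$. We then show that the prefactor $\gamma$ really does turn into an exponent: the best power of $n$ is $\log_2\gamma$, up to an absolute additive constant. For reversible chains the loss is only linear in $n$, and we determine the worst-case separation distance within a factor $4$ for all $\gamma\ge1$, $\rho$ and $n$. This essentially squares the classical bound of separation by total variation.

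## 1. Introduction

When the training samples of a learning algorithm form a Markov chain, generalization bounds carry constants that describe how quickly the chain forgets its past. For uniformly ergodic chains two sets of constants are in use. The first is a pair $(\gamma,\rho)$ such that the worst-case total variation distance $d(n)$ to the stationary distribution $\pi$ is at most $\gamma\rho^n$. The second is a pair $(n,\tau)$ such that all $n$-step distributions dominate $\tau\psi$ for a single probability measure $\psi$. This is Doeblin's condition, on which regeneration methods rest. We write $\sigma(n)$ for the best value of $1-\tau$, and $s(n)$ for its best value when $\psi=\pi$, which is the separation distance.

Glynn and Ormoneit [2] proved a Hoeffding inequality with the second pair of constants. Zou, Li and Xu [1] gave one with the first pair and applied it to least-square regularized regression. They distinguished the two inequalities by the constants on which they depend [1, Remark 4]. The two conditions describe the same chains [3, Theorem 16.0.2], and it is easy to pass from the second to the first. The other direction has been studied from several sides. The work of Aldous and Diaconis [4] led to the bound $s(2n)\le4d(n)$ for reversible chains (see [5] and [6, (1.5)]). Hermon, Lacoin and Peres [6] showed that the doubling of time in this bound is unavoidable at fixed accuracy. Aldous, Lovász and Winkler [7] proved that many notions of mixing time, including one defined by minorization, agree up to universal factors. Roberts and Rosenthal [8] showed that pairwise overlap and common minorization can have different constants. Chestnut and Lladser [9] and Makur and Singh [10] studied the structure of Doeblin's coefficient, including the inequality $\sigma(k+l)\le\sigma(k)\sigma(l)$.

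Starting from $d(n)\le\gamma\rho^n$, the classical bound gives only $s(n)=O(\rho^{n/2})$. Two examples suggest that the truth is more delicate.

**Example 1.** Let $0<\beta<1/2$. A walk on the circle $\mathbb R/\mathbb Z$ draws a uniform step, and replaces it by $2\beta$ if it falls in $[0,\beta)$. Then $d(1)=\beta$. Every point lies in an arc that is unreachable from some starting point, so $\sigma(1)=1$. Two steps have density $1-2\beta$ on a short arc to the right of $2\beta$. Rotating the starting point shows that $\sigma(2)\ge2\beta$.

**Example 2.** Take $2N$ states arranged in $N$ pairs. The chain stays put with probability $\rho$, and otherwise jumps to a uniformly chosen state outside its current pair. For large $N$ we have $d(n)\le\rho^n$. However, reaching the partner of the initial state takes two jumps. We shall see that this forces $\sigma(n)\ge\rho^n+n(1-\rho)\rho^{n-1}-o(1)$ as $N\to\infty$.

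This leads to the following problem: *does $d(n)\le\gamma\rho^n$ imply Doeblin's condition at the same rate $\rho$, and if so, what is lost?* We show that the rate is always preserved. The loss is bounded when $\gamma<1$. When $\gamma\ge1$ it is of order $n$ for reversible chains, and $n^{\log_2\gamma+O(1)}$ in general.

Section 2 fixes the notation. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Stochastic input process

Let $(\mathcal Z,\mathcal S)$ be a measurable space with $\mathcal S$ countably generated, so that the positive and negative parts of a signed kernel are again kernels. Let $P$ be a Markov kernel with stationary distribution $\pi$. We write $\Pi$ for the kernel $\Pi(z,\cdot)=\pi$, $I$ for the identity kernel, and $|\nu|$ for the mass of a positive measure $\nu$.

For a signed measure put $\|\nu\|_{TV}=\sup_A|\nu(A)|$. If $\nu(\mathcal Z)=0$, then both parts of $\nu$ have mass $\|\nu\|_{TV}$, and so

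$$\Big|\int w\,d\nu\Big|\le L\|\nu\|_{TV}\qquad\text{whenever }0\le w\le L.\tag{1}$$

**Definition 1.** Let $\gamma>0$ and $0<\rho<1$. The chain is *$(\gamma,\rho)$-uniformly ergodic* if

$$d(n):=\sup_{z}\|P^n(z,\cdot)-\pi\|_{TV}\le\gamma\rho^n\qquad\text{for all }n\ge1.$$

The chain is *reversible* if $\pi(dz)P(z,dz')$ is symmetric. In that case $P$ is self-adjoint on $L^2(\pi)$, and $(w\pi)P=(Pw)\pi$ for bounded $w$. We denote by $\omega$ the norm of $P-\Pi$ on $L^2(\pi)$.

### 2.2. Minorization constants

**Definition 2.** The *Doeblin defect* $\sigma(n)$ is the infimum of $1-\tau$ over all $\tau\in[0,1]$ and probability measures $\psi$ such that

$$P^n(z,\cdot)\ge\tau\psi\qquad\text{for every }z\in\mathcal Z.\tag{2}$$

The *separation distance* $s(n)$ is the same infimum with $\psi=\pi$.

Integrating (2) against $\pi$ gives $\pi\ge\tau\psi$. Hence $\nu=\pi-\tau\psi$ is a positive measure with

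$$|\nu|=1-\tau,\qquad P^n(z,\cdot)-\pi\ge-\nu\quad\text{for every }z.\tag{3}$$

In particular $d(n)\le\sigma(n)\le s(n)\le1$.

**Definition 3.** Fix $\rho$. Let $\xi,\xi'$ be independent positive integer random variables, each with tail $\mathrm{Prob}\{\xi>i\}=\min\{1,\gamma\rho^i\}$ for $i\ge1$. We put $F_\gamma(n)=\mathrm{Prob}\{\xi+\xi'>n\}$.

For example, $F_1(n)=\rho^n+n(1-\rho)\rho^{n-1}$.

## 3. Main results

We begin with a product rule that holds for every chain.

**Theorem 1.** *For all $k,l\ge1$,*

$$\sigma(k+l)\le d(k)\,\sigma(l)+\sigma(k)\,d(l).\tag{4}$$

*If the chain is $(\gamma,\rho)$-uniformly ergodic, then for all $n\ge1$,*

$$\sigma(n)\le\begin{cases}(1-\gamma)^{-1}\rho^{n-1},&\gamma<1,\\[2pt] n\,\gamma^{\lceil\log_2n\rceil}\rho^{n-1},&\gamma\ge1.\end{cases}\tag{5}$$

**Remark 1.** (i) Replacing $\sigma(k)$ and $\sigma(l)$ by $1$ in (4) recovers the overlap estimate that underlies the classical bound. Keeping these factors improves the rate from $\sqrt\rho$ to $\rho$. It follows that $\lim\sigma(n)^{1/n}=\lim d(n)^{1/n}$ for every uniformly ergodic chain.

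(ii) It is assumed in [1] that $\gamma\rho<1/2$, and the bounds there involve a constant $A_m$ that tends to $(1-2\gamma\rho)^{-1}$ with the sample size $m$. The proof of (4) with $k=l=1$ gives Doeblin's condition with $n=2$ and $\tau=1-2\gamma\rho$. Thus $\lim A_m$ is the reciprocal of a two-step Doeblin constant, which links the inequalities of [1] and [2]. The chain of Example 1 is $(1/2,2\beta)$-uniformly ergodic by Lemma 1 below, so neither $n$ nor $\tau$ can be improved in general.

For reversible chains we can take $\psi=\pi$, and the loss is much smaller.

**Theorem 2.** *Let the chain be reversible. Let $a_1\ge a_2\ge\cdots>0$ tend to zero and satisfy $d(i)\le a_i$ and $a_{i+1}\ge\omega a_i$ for all $i\ge1$. Let $\xi,\xi'$ be independent positive integer random variables, each with tail $\mathrm{Prob}\{\xi>i\}=\min\{1,2a_i\}$. Then for all $n\ge1$,*

$$s(n)\le\mathrm{Prob}\{\xi+\xi'>n\}.\tag{6}$$

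*In particular, if the chain is $(\gamma,\rho)$-uniformly ergodic with $\gamma\ge1/2$, then*

$$s(n)\le F_{2\gamma}(n)\le4\gamma^2\rho^{n-1}\big(1+(1-\rho)n\big).\tag{7}$$

The first bound in (7) is optimal up to an absolute factor, in all three parameters at once.

**Theorem 3.** *Let $\gamma\ge1$, $0<\rho<1$ and $n\ge1$. With suprema taken over all reversible $(\gamma,\rho)$-uniformly ergodic chains,*

$$F_\gamma(n)\le\sup s(n)\le4F_\gamma(n),\qquad\sup\sigma(n)\ge F_1(n).$$

*Finite chains suffice for both lower bounds.*

**Remark 2.** We compare Theorems 2 and 3 with the known results. First, the classical inequality gives $s(n)\le4\gamma\rho^{n/2}$ for even $n$. The right side of (7) is the square of this quantity, multiplied by $(1+(1-\rho)n)/(4\rho)$. In terms of time, write $t_\rho=1/\ln(1/\rho)$ and let $\varepsilon\to0$. The classical bound reaches separation $\varepsilon$ after $(2+o(1))\,t_\rho\ln(1/\varepsilon)$ steps, whereas (7) needs $(1+o(1))\,t_\rho\ln(1/\varepsilon)$ steps. Only the initial delay $t_\rho\ln\gamma$ is doubled.

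Second, the spectral bound $s(n)\le\omega^n/\min_z\pi(z)$ (see [5]) has the right rate, but it deteriorates with the number of states and is void on infinite spaces.

Third, a sum of two independent times appears in [6, Lemma 3.5], where the times are hitting times of one fixed state. We use that idea for the lower bound in Theorem 3. Inequality (6) needs no distinguished state.

Without reversibility no fixed power of $n$ is enough.

**Theorem 4.** *Let $b\ge4$ be an even integer and $0<\rho<1$. There is a $(b,\rho)$-uniformly ergodic chain on the Cantor set with the following properties.*

(i) *If $b\rho\le1/2$, then for all $n\ge1$,*

$$\sigma(n)\ge\max\Big\{2n^{\log_2b},\ \frac{b^{\lceil\log_2n\rceil+1}}{2n}\Big\}\,\rho^n.$$

(ii) *If $b\rho>1/2$, then $\sigma(n)\ge c\,n^{\log_2b-1/2}\rho^n$ for all large $n$, where $c=c(b,\rho)>0$.*

**Remark 3.** Part (i) covers the standing assumption $\gamma\rho<1/2$ of [1]. For $\gamma=b$ and $\rho=1/(2b)$ it shows that (5) is attained within the factor $4n^2$, which does not depend on $b$. Hence the exponent $\lceil\log_2n\rceil$ of $\gamma$ in (5) cannot be lowered for any $n$.

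Combining the four theorems, we obtain the answer to the problem of Section 1.

**Corollary 1.** *Let $\bar\sigma(n)$ be the supremum of $\sigma(n)$ over all $(\gamma,\rho)$-uniformly ergodic chains. Then $\bar\sigma(n)=O(\rho^n)$ if and only if $\gamma<1$. For $\gamma\ge1$ there are constants $c,C>0$, depending on $\gamma$ and $\rho$, such that for all large $n$,*

$$c\,n^{\max\{1,\ \log_2\gamma-3/2\}}\le\rho^{-n}\,\bar\sigma(n)\le C\,n^{\log_2\gamma+1}.$$

*For every $\gamma\ge1$, the supremum over reversible chains has exact order $n\rho^n$.*

We close with a direct consequence for learning. Let $z_i=(x_i,y_i)$ with $|y_i|\le M$, and let $\mathbf z=(z_1,\dots,z_m)$. As in [1], let $f_{\mathbf z,\lambda}$ minimize $\frac1m\sum_{i\le m}(f(x_i)-y_i)^2+\lambda\|f\|_K^2$ over the Hilbert space of a Mercer kernel $K$ with $K(x,x)\le\kappa^2$. Put $\mathcal E(f)=\int(f(x)-y)^2d\pi$.

**Proposition 1.** *Let $\{z_i\}$ be reversible and $(\gamma,\rho)$-uniformly ergodic with $\gamma\ge1/2$, and have any initial distribution. Then for all $m,n\ge1$ and $\lambda>0$,*

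$$\mathrm E\big[(f_{\mathbf z,\lambda}(x_{m+n})-y_{m+n})^2\,\big|\,\mathbf z\big]\ge\Big(1-4\gamma^2\rho^{n-1}\big(1+(1-\rho)n\big)\Big)\,\mathcal E(f_{\mathbf z,\lambda}).$$

**Remark 4.** Thus a validation point taken $n$ steps after training understates the risk, on average, by a relative error $O(n\rho^n)$ that does not depend on $\lambda$. A direct use of Definition 1 gives the additive error $\gamma\rho^nM^2(1+\kappa/\sqrt\lambda)^2$, which diverges as $\lambda\to0$.

## 4. Proof of main results

We use two known lemmas. The first can be found in [11, Proposition 3], and the argument for the second is that of [12]. We include the short proofs.

Throughout, $D_n=P^n-\Pi$, and $D_n=D_n^+-D_n^-$ is its Jordan decomposition. The rows of $D_n^\pm$ have mass at most $d(n)$. Since $P\Pi=\Pi P=\Pi$,

$$D_{k+l}=D_kD_l=(D_k^+D_l^++D_k^-D_l^-)-(D_k^+D_l^-+D_k^-D_l^+).\tag{8}$$

**Lemma 1.** *For all $k,l\ge1$, $d(k+l)\le2d(k)d(l)$.*

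**Proof.** Each bracket in (8) has rows of mass at most $2d(k)d(l)$. □

**Lemma 2.** *A reversible $(\gamma,\rho)$-uniformly ergodic chain has $\omega\le\rho$.*

**Proof.** For bounded $f$ we have $\|(P-\Pi)^nf\|_2\le2\gamma\rho^n\|f\|_\infty$ for all $n$. So the spectral measure of $f$ for the self-adjoint operator $P-\Pi$ is carried by $[-\rho,\rho]$. Bounded functions are dense in $L^2(\pi)$. □

**Proof of Theorem 1.** Suppose that (2) holds at times $k$ and $l$, and let $\nu_k,\nu_l$ be the corresponding measures in (3). By minimality of the Jordan decomposition, $D_k^-(z,\cdot)\le\nu_k$ and $D_l^-(z,\cdot)\le\nu_l$ for every $z$. Then (8) gives

$$D_{k+l}(z,\cdot)\ge-\nu,\qquad\nu:=d(k)\,\nu_l+\nu_kD_l^+.$$

The measure $\nu$ does not depend on $z$, and $|\nu|\le d(k)|\nu_l|+|\nu_k|d(l)$. Every $P^{k+l}(z,\cdot)$ dominates $(\pi-\nu)^+$, whose mass is at least $1-|\nu|$. Taking infima proves (4).

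Put $u(n)=\sigma(n)/\rho^{n-1}$. Then $u(1)\le1$ and

$$u(k+l)\le\gamma\big(u(k)+u(l)\big).$$

If $\gamma<1$, take $l=1$. Induction gives $u(n)\le(1-\gamma)^{-1}$, because $\gamma(2-\gamma)\le1$.

If $\gamma\ge1$ and $n\ge2$, take $k=\lfloor n/2\rfloor$ and $l=\lceil n/2\rceil$. Both $\lceil\log_2k\rceil$ and $\lceil\log_2l\rceil$ are at most $\lceil\log_2n\rceil-1$. Induction gives $u(n)\le n\gamma^{\lceil\log_2n\rceil}$. □

**Proof of Theorem 2.** The proof has four steps. The first is a variant of the filling rule for stopping a chain (see [13]). The second is modelled on the usual analysis of projected gradient methods (see e.g. [14]).

Fix $z\in\mathcal Z$ and put

$$\mu_i=P^i(z,\cdot),\qquad q_i=\mathrm{Prob}\{\xi>i\},\qquad p_i=q_{i-1}-q_i.$$

Norms and inner products are those of $L^2(\pi)$.

*Step 1: Removing mass $p_i$ at time $i$.* We construct positive measures $r_i\le\mu_i$ of mass $q_i$, starting from $r_0=\delta_z$. Given $r_{i-1}$, let $\eta=r_{i-1}P$, so that $\eta\le\mu_i$. The function $\varphi(L)=|(\eta-L\pi)^+|$ is continuous, and

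$$\varphi(0)=q_{i-1}\ge q_i,\qquad\varphi(1)\le|(\mu_i-\pi)^+|\le d(i)\le q_i.$$

Choose $L_i\in[0,1]$ with $\varphi(L_i)=q_i$, taking $L_i=0$ when $p_i=0$. Put $r_i=(\eta-L_i\pi)^+$.

On a positive Hahn set of $\eta-L_i\pi$, which carries $r_i$, the measure $\eta-r_i$ equals $L_i\pi$. On the complement it equals $\eta$, which is at most $L_i\pi$ there. Hence there is a function $w_i$ with

$$r_{i-1}P=r_i+w_i\pi,\qquad0\le w_i\le L_i,\qquad\int w_i\,d\pi=p_i,\qquad\int w_i\,dr_i=L_iq_i.\tag{9}$$

Reversibility and induction give

$$\mu_i=r_i+f_i\pi,\qquad f_i=\sum_{j=1}^iP^{i-j}w_j.\tag{10}$$

*Step 2: An inequality for the levels $L_i$.* Let $e_i=f_i-(1-q_i)$. Then $e_0=0$, each $e_i$ is bounded with mean zero, and $Pe_{i-1}=e_i-(w_i-p_i)$. Therefore

$$\omega^2\|e_{i-1}\|^2\ge\|Pe_{i-1}\|^2\ge\|e_i\|^2-2\langle e_i,w_i\rangle.$$

By (10), $e_i\pi=(\mu_i-\pi)-r_i+q_i\pi$. So (1) and (9) yield

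$$\langle e_i,w_i\rangle\le L_ia_i-L_iq_i+q_ip_i=a_i(2p_i-L_i).$$

The last equality is clear if $q_i=2a_i$. Otherwise $q_i=1$, so that $p_i=L_i=0$ and both sides vanish. We obtain

$$\|e_i\|^2\le\omega^2\|e_{i-1}\|^2+2a_i(2p_i-L_i).\tag{11}$$

*Step 3: Proof of (6).* Let $k\ge1$ be the least index with $2a_k<1$. Then $\xi'\ge k$ almost surely, so (6) is trivial for $n\le k$. Let $N=n-k\ge1$, and put $c_i=a_{n-i}/a_i$ for $1\le i\le N$. The hypothesis $a_{j+1}\ge\omega a_j$, used twice, gives $\omega^2c_i\le c_{i-1}$ for $2\le i\le N$.

Multiply (11) by $c_i$ and sum over $i\le N$. The squared norms telescope, and we get

$$\sum_{i=1}^NL_ia_{n-i}\le\sum_{i=1}^N2p_ia_{n-i}=\sum_{i=1}^Np_iq_{n-i}.\tag{12}$$

By (1), $P^{n-i}w_i\ge p_i-L_ia_{n-i}$ at every point. In (10) at time $n$ we discard $r_n$ and the terms with $j>N$, all of which are nonnegative. With (12) this gives

$$\mu_n\ge\Big(1-q_N-\sum_{i=1}^Np_iq_{n-i}\Big)\pi.$$

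Since $\xi>N$ implies $\xi+\xi'>n$,

$$q_N+\sum_{i=1}^Np_iq_{n-i}=\mathrm{Prob}\{\xi+\xi'>n\}.\tag{13}$$

As $z$ was arbitrary, (6) follows.

*Step 4: Proof of (7).* By Lemma 2 the sequence $a_i=\gamma\rho^i$ is admissible, so $s(n)\le F_{2\gamma}(n)$. Put $g=2\gamma\ge1$. Then $g\rho^{k-1}\ge1$, so the right side of (7) is at least $1$ when $n\le k$. For $n>k$ we have

$$q_N\le g\rho^{n-k}\le g^2\rho^{n-1},\qquad p_iq_{n-i}\le g\rho^{i-1}(1-\rho)\cdot g\rho^{n-i}.$$

Inserting these bounds in (13) completes the proof. □

**Proof of Theorem 3.** We proceed in three steps.

*Step 1: The upper bound.* Replacing $\gamma$ by $2\gamma$ at most doubles every tail probability of $\xi$. Doing this for the two summands in turn gives $F_{2\gamma}\le4F_\gamma$. Now apply (7).

*Step 2: The lower bound for $s(n)$.* Fix $0<\rho_1<\rho$. Put $q_i=\min\{1,\gamma\rho_1^i\}$, and let $h\ge0$ be the last index with $q_h=1$. Define a kernel $P_0$ on an absorbing state $o$ and two disjoint arms, each with states $0,\dots,h+1$, as follows.

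- From $i\le h$, move to $i+1$ in the same arm with probability $q_{i+1}/q_i$, and to $o$ otherwise.
- From $h+1$, stay with probability $\rho_1$, and move to $o$ otherwise.

From state $i$, the probability of surviving $j$ steps is $q_{i+j}/q_i\le\gamma\rho_1^j$. From state $0$ it is $q_j$.

For $0<\varepsilon<1$, put $W(o)=1$ and $W(i)=\varepsilon^{h+2-i}$ on both arms. Define symmetric weights

$$G(u,u)=W(u)P_0(u,u),\qquad G(u,v)=W(u)P_0(u,v)+W(v)P_0(v,u)\quad(u\ne v).$$

The kernel $P_\varepsilon(u,v)=G(u,v)/\sum_{v'}G(u,v')$ is reversible, with $\pi_\varepsilon(u)$ proportional to $\sum_vG(u,v)$. Every move of $P_0$ between distinct states multiplies $W$ by at least $1/\varepsilon$. Hence $P_\varepsilon\to P_0$ and $\pi_\varepsilon\to\delta_o$ as $\varepsilon\to0$. In particular $\lim_{\varepsilon\to0}d_\varepsilon(j)\le\gamma\rho_1^j$ for each $j$.

Choose $n_0$ with $2\gamma\rho_1^{n_0}<\rho^{n_0}$. For small $\varepsilon$ we have $2d_\varepsilon(n_0)\le\rho^{n_0}$, and $d_\varepsilon(j)\le\gamma\rho^j$ for $1\le j\le n_0$. By Lemma 1, $P_\varepsilon$ is then $(\gamma,\rho)$-uniformly ergodic.

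Let $u,u'$ be the states $0$ of the two arms, and let $T_o$ be the hitting time of $o$. Every path from $u$ to $u'$ visits $o$. Decompose at $T_o$, use $P_\varepsilon^j(o,u')/\pi_\varepsilon(u')=P_\varepsilon^j(u',o)/\pi_\varepsilon(o)$, and decompose at $T_o$ again. This gives

$$\frac{P_\varepsilon^n(u,u')}{\pi_\varepsilon(u')}=\sum_{i+j\le n}\mathrm{Prob}_u\{T_o=i\}\,\mathrm{Prob}_{u'}\{T_o=j\}\,\frac{P_\varepsilon^{n-i-j}(o,o)}{\pi_\varepsilon(o)}.$$

As $\varepsilon\to0$ and then $\rho_1\to\rho$, the right side tends to $1-F_\gamma(n)$. Thus $\sup s(n)\ge F_\gamma(n)$.

*Step 3: The lower bound for $\sigma(n)$.* Consider the symmetric chain of Example 2 with $N\ge1/\rho$. Let $E$ be the kernel that averages over each pair, and put $\rho_N=\rho-(1-\rho)/(N-1)\in[0,\rho]$. Then $P-\Pi=\rho(I-E)+\rho_N(E-\Pi)$, so

$$D_n=\rho^nI-\big[(\rho^n-\rho_N^n)E+\rho_N^n\Pi\big].$$

This is a difference of two positive kernels with rows of mass $\rho^n$. Hence $d(n)\le\rho^n\le\gamma\rho^n$.

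Apply (3) at each state, starting the chain from its partner, and sum over the $2N$ states. We get

$$\sigma(n)\ge N(\rho^n-\rho_N^n)+\rho_N^n,$$

which tends to $F_1(n)$ as $N\to\infty$. □

**Proof of Theorem 4.** We build a signed kernel $T$ whose powers stay bounded in total variation, while their negative parts concentrate on ever smaller sets. The proof has four steps.

*Step 1: The kernel $T$.* Let

$$\mathcal Z=\mathbb Z_2\times\{1,\dots,b/2\}^{\mathbb N},$$

where $\mathbb Z_2$ denotes the $2$-adic integers. Let $\pi$ be the product of Haar measure and uniform measures. For $z=(t,c)$ write $z+k=(t+k,c)$. Let $v(t)$ be the $2$-adic valuation of $t$, with $v(0)=\infty$.

For $j\ge0$, the cell of order $j$ containing $z$ is

$$C_j(z)=\{(t',c'):\ t'\equiv t\ (\mathrm{mod}\ 2^{j+1}),\ \ c'_i=c_i\text{ for }1\le i\le j\}.$$

It has measure $1/(2b^j)$. Let $E_j(z,\cdot)$ be $\pi$ conditioned on $C_j(z)$, and let $U$ be the kernel of the move $z\mapsto z+1$. This move preserves $\pi$ and permutes the cells of each order, so $U$ commutes with every $E_j$. Put

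$$V_v=E_v+b^{-1}(I-E_{v+1})\quad(0\le v<\infty),\qquad V_\infty=I.$$

Since $E_{v+1}\le bE_v$, each $V_v$ is a Markov kernel. For finite $v$, the measure $V_v(z,\cdot)$ is carried by $C_v(z)$. Define

$$T(z,\cdot)=b\,\big(V_{v(t)}-E_0\big)(z+1,\cdot).$$

Then $T1=0$ and $T\ge-2b\Pi$.

Let $\Delta_j=E_j-E_{j-1}$ for $j\ge1$. If $f$ is constant on the cells of some order, then we have the finite expansion

$$Tf(z)=\sum_{j\ge1}\ell_j(t)\,(\Delta_jUf)(z),\qquad\ell_j(t)=\begin{cases}b,&v(t)\ge j,\\0,&v(t)=j-1,\\1,&v(t)<j-1.\end{cases}$$

The weight $\ell_j$ depends only on $t$ modulo $2^j$, so it is constant on cells of order $j-1$. Multiplication by $\ell_j$ therefore preserves the range of $\Delta_j$. It follows that $\pi T=0$, and that for $k\ge1$,

$$T^kf(z)=\sum_{j\ge1}\Lambda_j\,(\Delta_jU^kf)(z),\qquad\Lambda_j=\ell_j(t)\,\ell_j(t+1)\cdots\ell_j(t+k-1).\tag{14}$$

Such functions $f$ determine a finite signed measure, so (14) identifies $T^k(z,\cdot)$ for every $z$.

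*Step 2: The powers of $T$.* Let $a=a(t,k)$ be the least nonnegative integer that is not among $v(t),\dots,v(t+k-1)$. Then $a\le k$, and $a$ is nondecreasing in $k$. By the definition of $a$, we have $\Lambda_j=0$ for $1\le j\le a$.

Of two consecutive multiples of $2^a$, one has valuation exactly $a$. So at most one of $t,\dots,t+k-1$ is divisible by $2^a$, and $k<2^{a+1}$. There are two cases.

- If there is no such element, then $k<2^a$ and $\Lambda_j=1$ for all $j>a$. Put $\theta=1$ and $v=\infty$.
- If there is one, let $v>a$ be its valuation and put $\theta=b$. Then $\Lambda_j=b$ for $a<j\le v$. When $v$ is finite, $\Lambda_{v+1}=0$ and $\Lambda_j=1$ for $j>v+1$.

In both cases (14) becomes

$$T^k(z,\cdot)=\theta\,(V_v-E_a)(z+k,\cdot),\qquad v>a,\qquad\theta b^a\ge k^{\log_2b}.\tag{15}$$

In particular $\|T^k(z,\cdot)\|_{TV}\le b$.

The kernel $V_v$ does not change $c_{a+1}$. Hence

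$$T^k(z,\cdot)=-2\theta b^a\,\pi\quad\text{on}\quad H(z,k):=\{(t',c')\in C_a(z+k):\ c'_{a+1}\ne c_{a+1}\}.\tag{16}$$

For fixed $k$ there are finitely many distinct sets $H(z,k)$, and they cover $\mathcal Z$. Indeed, given $(t',c')$, take $t=t'-k$ and obtain $c$ from $c'$ by changing the coordinate $a(t,k)+1$. This is possible because $b/2\ge2$.

*Step 3: Proof of (i).* Put $P=\Pi+\rho T$. Since $2b\rho\le1$, this is a Markov kernel. It has stationary distribution $\pi$, and $D_n=\rho^nT^n$. Hence $d(n)\le b\rho^n$.

Let $\nu$ be as in (3). By (15), (16) and the covering property, $\nu\ge2n^{\log_2b}\rho^n\pi$. This is the first bound.

For the second, let $h=\lceil\log_2n\rceil$. If $2^{h+1}$ divides $t$, then $a(t,n)=h$ and $\theta=b$. The corresponding sets $H(z,n)$ cover $\{t'\equiv n\ (\mathrm{mod}\ 2^{h+1})\}$, which has measure $2^{-h-1}$. Therefore

$$|\nu|\ge2^{-h}b^{h+1}\rho^n\ge\frac{b^{h+1}\rho^n}{2n}.$$

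*Step 4: Proof of (ii).* Let $p=(1-\rho)/((2b-1)\rho)$, which lies in $(0,1)$. With the convention $T^0=I-\Pi$, put

$$P=\Pi+\rho\big((1-p)T^0+pT\big).$$

This is a Markov kernel with stationary distribution $\pi$, because $1-\rho(1-p)-2b\rho p=0$. Moreover

$$D_n=\rho^n\sum_{k=0}^nB_kT^k,\qquad B_k=\binom nkp^k(1-p)^{n-k}.$$

So $d(n)\le b\rho^n$.

By Chebyshev's inequality, the integers with $|k-np|<\sqrt n$ have total weight at least $3/4$. There are at most $3\sqrt n$ of them, so one of them, say $k_0$, has $B_{k_0}\ge1/(4\sqrt n)$. Take $n$ large enough that $k_0\ge1$. Fix $z$, and put $a=a(t,k_0)$ and $H=H(z,k_0)$.

We bound $T^k(z,\cdot)$ from above on $H$ for $k\ne k_0$. For $k=0$ it is nonpositive there, since $z\notin H$. For $k\ge1$, let $a',v'$ be the parameters in (15), so that $T^k(z,\cdot)\le bV_{v'}(z+k,\cdot)$.

If $v'>a$, then $V_{v'}$ preserves $c_{a+1}$, and this upper bound vanishes on $H$.

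If $v'\le a$, then on $H$ it is at most $bE_{v'}(z+k,\cdot)\le2b^{a+1}\pi$. Moreover it vanishes on $H$ unless $C_{v'}(z+k)$ meets $C_a(z+k_0)$, which requires that $2^{v'+1}$ divide $k_0-k$. In the present case $a'<a$, so $k<k_0$. Divisibility then gives

$$k_0-k\ge2^{v'+1}\ge2^{a'+2}>2k.$$

Thus only the terms with $k<k_0/3$ can contribute positively. Together with (16),

$$D_n(z,\cdot)\le-2b^a\rho^n\Big(B_{k_0}-b\sum_{k<k_0/3}B_k\Big)\pi\qquad\text{on }H.$$

By Chebyshev's inequality the last sum is $O(1/n)$. So the bracket is at least $1/(8\sqrt n)$ for all large $n$, independently of $z$. Also $b^{a+1}\ge k_0^{\log_2b}$ by (15). Since the sets $H(z,k_0)$ cover $\mathcal Z$, (3) gives

$$\sigma(n)\ge\frac{k_0^{\log_2b}}{4b\sqrt n}\,\rho^n.$$

As $k_0/n\to p$, this proves (ii). □

**Proof of Corollary 1.** The upper bounds follow from (5), (7) and $\gamma^{\lceil\log_2n\rceil}\le\gamma n^{\log_2\gamma}$ for $\gamma\ge1$. Theorem 3 gives a lower bound of order $n\rho^n$ for every $\gamma\ge1$, already among reversible chains. This suffices when $\gamma<4$. For $\gamma\ge4$, apply also Theorem 4 with $b=2\lfloor\gamma/2\rfloor\in[\gamma/2,\gamma]$. □

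**Proof of Proposition 1.** Given $\mathbf z$, the function $f_{\mathbf z,\lambda}$ is fixed, and $z_{m+n}$ has distribution $P^n(z_m,\cdot)\ge(1-s(n))\pi$. Integrate the nonnegative loss and apply (7). □

## 5. Conclusions

To compare the two sets of constants used for uniformly ergodic samples, we first proved a product rule for the Doeblin defect. It shows that a total variation rate is always a minorization rate. For reversible chains we then bounded the separation distance by the tail of a sum of two independent times, which is sharp within a factor $4$ for every $\gamma\ge1$. Finally we constructed nonreversible chains for which the prefactor $\gamma$ produces a loss of $n^{\log_2\gamma+O(1)}$.

Two questions remain open. For $\gamma>1$ we have determined the exponent of $n$ only up to an additive constant; when $\gamma\ge4$ is an even integer and $\gamma\rho\le1/2$, it lies between $\log_2\gamma$ and $1+\log_2\gamma$. We also do not know whether the factor $4$ in Theorem 3 is the best possible.
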